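# The Worst-Case Gain Limit of Multi-Level Power-Imbalance Allocation Control for Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of *Multi-Level Power-Imbalance Allocation Control* (MLPIAC) is studied for lossless nonlinear power systems with constant voltages, a secure operating point and a connected undirected communication graph. Xi, Lin, Shen and van Schuppen stated that a lower bound on the gain ratio $k_2/k_1$ ensures asymptotic stability, and asked whether this bound can be relaxed. We show by a four-node example that the bound is not sufficient, and we replace it. The decisive quantity is an explicit index $\mu$ of the mismatch between inertias and control prices. If $k_1\mu<1$, local exponential stability follows from either of two explicit conditions. The first is independent of the transmission network and gives a region of attraction. The second is independent of $k_2$, of the consensus gain and of the communication graph. If $k_1\mu>1$, copies of the same areas can be connected into an unstable system whose transmission and communication networks are both arbitrarily strong. The first condition is also sharp in the worst case, in the limit of small $k_1\mu$ and large heterogeneity.

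## I. Introduction

Secondary frequency control returns the frequency of a power system to its nominal value after a change of load. It should also divide the required power among the sources at the least cost. A central controller can do this directly [2], [4], while distributed controllers have to agree on a marginal cost.

MLPIAC, proposed by Xi, Lin, Shen and van Schuppen [1], combines the two approaches. Each area estimates its power imbalance with gains $k_1,k_2$, and the areas average their marginal costs with gain $k_3$. The main result [1, Theorem 4.2] asserts local asymptotic stability if
$$\frac{k_2}{k_1}>\frac{2\rho}{1+2k_3\lambda_{\min}},\qquad \rho=\frac{\max_i\alpha_iD_i}{\min_i\alpha_iD_i}.\tag{1}$$
Here $\alpha_i$ is a control price, $D_i$ is a droop coefficient and $\lambda_{\min}$ measures the connectivity of the communication graph. The simulations in [1] are stable although they violate (1) by a wide margin. Relaxing (1) and treating general convex costs are left open there. The later paper [3] analyses the transient performance for identical nodes and refers to [1] for stability.

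More is known for related control laws. Distributed averaging integral control converges exponentially [6], and at low gain it is stable for strongly convex costs [7]. Slow automatic generation control is stable for all positive bias factors [8]. Network-independent conditions based on dissipativity and positive realness are given in [9], [10]. These results do not settle the question for MLPIAC, which measures the frequencies with weights given by the inertias and droop coefficients, but allocates power with the different weights $1/\alpha_i$.

In this paper we determine how much of this mismatch MLPIAC tolerates. The contributions, all for the lossless model of Section II, are as follows.

1. Condition (1) is shown not to imply stability, even when $\rho=1$ and $k_2=4k_1$.
2. Local exponential stability is proven when $k_1\mu<1$ and either the consensus or the transmission network is strong enough, in an explicit sense. The first alternative gives a region of attraction and replaces $\rho$ by area averages. The second places no restriction on $k_2$ and $k_3$. The local result extends to smooth convex costs with positive curvature and nondegenerate capacity limits.
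3. The limit $k_1\mu=1$ is shown to be exact over all systems built from copies of given areas. The condition on the consensus is shown to be asymptotically exact in the worst case, including its constant, as $k_1\mu\to0$ and $\rho\to\infty$.

Line losses, voltage dynamics and delays are not treated.

Section II describes the model and Section III recalls MLPIAC. Stability is proven in Section IV and sharpness in Section V. Section VI contains the counterexample, and Section VII concludes.

## II. Dynamic model and secondary control

We use the model of [1]. The transmission network is a connected graph $(\mathcal V,\mathcal E)$ with line weights $B_{ij}=B_{ji}>0$. Its nodes are synchronous machines $\mathcal V_M$, frequency dependent nodes $\mathcal V_F$ and passive loads $\mathcal V_P$. With $\mathcal V_K=\mathcal V_M\cup\mathcal V_F$ and $n=|\mathcal V_K|$,
$$\begin{aligned}\dot\theta_i&=\omega_i,&&i\in\mathcal V_K,\\ M_i\dot\omega_i&=P_i-D_i\omega_i-\textstyle\sum_jB_{ij}\sin(\theta_i-\theta_j)+u_i,&&i\in\mathcal V_K,\\ 0&=P_i-\textstyle\sum_jB_{ij}\sin(\theta_i-\theta_j),&&i\in\mathcal V_P.\end{aligned}\tag{2}$$
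The injections $P_i$ are constant and $D_i>0$. The inertia $M_i$ is positive on $\mathcal V_M$ and zero on $\mathcal V_F$.

The inputs should minimize $\sum_i\frac12\alpha_iu_i^2$ subject to $\sum_iu_i=-P_s$, where $P_s=\sum_{i\in\mathcal V}P_i$. Put $\beta_i=1/\alpha_i$. Unlike [1], we allow $\beta_i=0$, which describes a node whose frequency is measured but whose input is zero. The optimal inputs are
$$u_i^*=-\beta_i\alpha_sP_s,\qquad 1/\alpha_s=\textstyle\sum_i\beta_i.$$

Fix a reference node $1\in\mathcal V_K$. Let $\varphi_i=\theta_i-\theta_1$, $\varphi_{ij}=\varphi_i-\varphi_j$, and
$$\Phi=\{\varphi:\ \varphi_1=0,\ |\varphi_{ij}|<\pi/2\ \text{for all }(i,j)\in\mathcal E\}.$$

**Assumption 2.1.** There is a $\varphi^*\in\Phi$ that solves (2) with $\omega=0$ and $u=u^*$.

## III. Multilevel control approach

### A. Definition of MLPIAC

Partition $\mathcal V_K$ into areas $\mathcal V_1,\dots,\mathcal V_m$, with $m\ge2$, such that $1/\bar\alpha_r:=\sum_{i\in\mathcal V_r}\beta_i>0$ for each $r$. Let $R_{ir}=1$ if $i\in\mathcal V_r$ and $R_{ir}=0$ otherwise. Write $M,D,\beta$ for the diagonal $n\times n$ matrices of node parameters, $\alpha_R=\operatorname{diag}(\bar\alpha_r)$, and $\mathbf 1$ for a vector of ones.

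**Assumption 3.1.** The areas communicate over a connected weighted undirected graph with Laplacian $L$.

**Definition 3.2 (MLPIAC [1]).** For $k_1,k_2,k_3>0$, the control law is
$$\begin{aligned}\dot\eta&=R^TD\omega+k_3L\lambda,&\dot\xi&=-k_1(R^TM\omega+\eta)-k_2\xi,\\ \lambda&=k_2\alpha_R\xi,&u&=\beta R\lambda.\end{aligned}\tag{3}$$

The state is $z=(\varphi,\omega,\eta,\xi)$. On $\Phi$, the Jacobian of the passive power flows with respect to the passive angles is a proper principal submatrix of a connected Laplacian, so it is invertible. The frequencies on $\mathcal V_F$ are given explicitly by (2). The closed loop is therefore a smooth differential equation on the set of states satisfying the algebraic equations. Only such states are considered.

### B. Properties of MLPIAC

On $\mathbb C^m$ we use $\langle y,v\rangle=y^H\alpha_Rv$ and $|y|^2=\langle y,y\rangle$, where $H$ denotes the conjugate transpose. Let $\lambda_{\min}$ be the smallest nonzero eigenvalue of $L\alpha_R$, and put
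$$K=k_3L\alpha_R,\quad \kappa=k_3\lambda_{\min},\quad E=\beta R\alpha_R,\quad \Pi=I-\alpha_s\alpha_R^{-1}\mathbf 1\mathbf 1^T.$$
Then $\mathbf 1^TE=\mathbf 1^T$. The matrix $\Pi$ is the orthogonal projection onto $\mathcal H=\{y:\mathbf 1^Ty=0\}$, and $|y|^2=|\Pi y|^2+\alpha_s|\mathbf 1^Ty|^2$. The matrix $K$ is self-adjoint, vanishes on $\mathcal H^\perp$, and satisfies $K\ge\kappa$ on $\mathcal H$.

The next proposition is essentially contained in [1, Propositions 3.3 and 3.6].

**Proposition 3.3.** *Let Assumptions 2.1 and 3.1 hold. The closed loop has exactly one equilibrium $z^*$ with $\varphi\in\Phi$, and there $\omega=0$ and $u=u^*$. The deviations $p=\eta-\eta^*$ and $y=k_2(\xi-\xi^*)$ satisfy $u-u^*=Ey$ and*
$$\dot p=R^TD\omega+Ky,\qquad \dot y=-k_1k_2(R^TM\omega+p)-k_2y.\tag{4}$$
*The scalars $y_s=\mathbf 1^Ty$ and $\upsilon=\mathbf 1^TM\omega+\mathbf 1^Tp$ satisfy*
$$\dot\upsilon=y_s,\qquad \dot y_s=-k_1k_2\upsilon-k_2y_s.\tag{5}$$

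*Proof:* At an equilibrium all frequencies agree. Summing the equations for $\eta$ gives $\omega=0$, and then $L\lambda=0$. Summing (2) gives $u=u^*$, which determines $\xi^*$ and $\eta^*$. Any equilibrium angle $\varphi\in\Phi$ satisfies
$$\textstyle\sum_{\mathcal E}B_{ij}(\sin\varphi_{ij}-\sin\varphi_{ij}^*)(\varphi_{ij}-\varphi_{ij}^*)=0,$$
so $\varphi=\varphi^*$. Equation (4) is (3) in the new variables. Summing (2) gives $\mathbf 1^T(M\dot\omega+D\omega)=y_s$, which with (4) yields (5). $\square$

## IV. Stability analysis of MLPIAC

Define the two mismatch indices
$$\mu=\inf_{c>0}\max_r\ \bar\alpha_r\sum_{i\in\mathcal V_r}\frac{(M_i-c\beta_i)^2}{4cD_i},\qquad \chi=\min_{c>0}\max_r\ \bar\alpha_r\sum_{i\in\mathcal V_r}\frac{D_i^2+c^2\beta_i^2}{2cD_i}.\tag{6}$$
Each is a convex minimization in one variable and involves neither network. We have $\chi\ge1$, and $\mu=0$ if $M$ is a multiple of $\beta$. If all $\beta_i>0$, the choice $c^2=\min_i(\alpha_iD_i)\max_i(\alpha_iD_i)$ gives the Kantorovich-type bound
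$$\chi\le\tfrac12(\rho^{1/2}+\rho^{-1/2}).\tag{7}$$

Write $q=k_2/k_1$. For $a>0$ let
$$\Gamma(\chi,a)=\max_{0\le\psi\le\pi/2}\Big(\chi\cos\psi+\frac{\chi^2\sin^2\psi}{2a}\Big)=\begin{cases}\chi,&a\ge\chi,\\[2pt] \dfrac{\chi^2+a^2}{2a},&a\le\chi.\end{cases}\tag{8}$$

Let $L_p$ be the Schur complement onto $\mathcal V_K$ of the Laplacian with weights $B_{ij}\cos\varphi_{ij}^*$. It is positive semidefinite, with kernel spanned by $\mathbf 1$. Let $\sigma$ be the smallest nonzero eigenvalue of $D^{-1}L_p$, and let $\tau=\max_iM_i/D_i$.

**Assumption 4.1.** The number $\delta=1-k_1\mu$ is positive, and at least one of the following conditions holds:
$$1+2\delta\kappa>\Gamma(\chi,\delta q),\tag{C}$$
$$\sigma>3\nu_1(1+\tau^2\nu_1^2)^{3/2},\qquad\text{where }\nu_1=\frac{k_1\chi}{2\delta}.\tag{G}$$

To describe the region of attraction we use the usual shifted energy function [1], [5],
$$V(z)=\tfrac12\omega^TM\omega+\sum_{\mathcal E}B_{ij}\big[\cos\varphi_{ij}^*-\cos\varphi_{ij}-(\varphi_{ij}-\varphi_{ij}^*)\sin\varphi_{ij}^*\big],$$
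where each line is counted once. We also put
$$\begin{aligned}V_c&=\min_{\mathcal E}B_{ij}\big[\cos\varphi_{ij}^*-(\tfrac\pi2-|\varphi_{ij}^*|)\sin|\varphi_{ij}^*|\big]>0,\\ Q(z)&=\frac{|y|^2}{k_2}+\frac{k_1}{\kappa}|\Pi p|^2+k_1\alpha_s\upsilon^2,\qquad b=\max_r\bar\alpha_r\sum_{i\in\mathcal V_r}\frac{\beta_i^2}{D_i}.\end{aligned}$$

**Theorem 4.2.** *Let Assumptions 2.1, 3.1 and 4.1 hold.*

*(a) The synchronous state $z^*$ is locally exponentially stable.*

*(b) Suppose (C) holds, and take any $\epsilon\in(0,\delta)$ such that (C) still holds with $\delta-\epsilon$ in place of $\delta$. If $\varphi^0\in\Phi$ and*
$$V(z^0)+\frac{b}{8\epsilon}Q(z^0)<V_c,\tag{9}$$
*then the trajectory from $z^0$ satisfies $\varphi(t)\in\Phi$ for all $t\ge0$ and converges to $z^*$.*

**Remark 4.3.** If $k_1\mu<1$, then (C) holds for every $k_2$ once $k_3$ is large enough. Condition (G) does not contain $k_2$, $k_3$ or $L$. On any given network it holds for all sufficiently small $k_1$.

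**Remark 4.4.** For fixed $q,\delta$ and large $\rho$, (7) shows that (C) holds above a threshold $\kappa\sim\rho/(16\delta^2q)$. Condition (1) requires $\kappa\sim\rho/q$. Moreover, (1) implies (C) whenever $k_1\mu\le\frac14$ and $1+2\delta\kappa>\chi$. This is immediate if $\delta q\ge\chi$, and otherwise
$$\Gamma(\chi,\delta q)<\frac{\rho}{\delta q}\le\frac{2\delta\rho}{q}<1+2\delta\kappa.$$
Section V shows that extra hypotheses of both kinds are unavoidable.

We now prove Theorem 4.2. Define
$$h(s)=\frac{s(s+k_2)}{k_1k_2},\qquad F(s)=-E\,(h(s)I+K)^{-1}\,\Pi R^T(sM+D),$$
where the inverse is taken on $\mathcal H$. Applying $\Pi$ to (4) gives an exponentially stable linear system with state $(\Pi p,\Pi y)$. Its transfer matrix from $\omega$ to $E\Pi y$ is $F$.

**Lemma 4.5.** *Zero is not an eigenvalue of the linearization at $z^*$. A number $s\ne0$ is an eigenvalue if and only if*
$$(s^2M+sD+L_p)x=sEy,\qquad (h(s)I+K)y=-R^T(sM+D)x\tag{10}$$
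*has a nonzero solution. If also $\operatorname{Re}s\ge0$, every such solution satisfies $\mathbf 1^T(sM+D)x=0$, $Ey=F(s)x$ and $x\ne0$.*

*Proof:* After the passive angles are eliminated, an eigenvector $(\vartheta,x,p,y)$, with $\vartheta_1=0$, solves
$$\begin{aligned}s\vartheta&=x-x_1\mathbf 1,&(sM+D)x+L_p\vartheta&=Ey,\\ sp&=R^TDx+Ky,&(s+k_2)y&=-k_1k_2(R^TMx+p).\end{aligned}$$
For $s\ne0$, eliminating $\vartheta$ and $p$ gives (10).

For $s=0$ we have $x=x_1\mathbf 1$. Summing the third equation gives $x=0$, so $Ky=0$. Summing the second gives $\mathbf 1^Ty=0$. Hence $y$, $p$ and $\vartheta$ vanish.

Finally, summing the equations in (10) gives $\mathbf 1^T(sM+D)x=\mathbf 1^Ty$ and $(h(s)+1)\mathbf 1^Ty=0$. The polynomial $h+1$ has no zero with $\operatorname{Re}s\ge0$. Thus $y\in\mathcal H$, and the remaining claims follow. $\square$

The next lemma bounds the part of the damping that the controller can cancel. The proof uses frequency dependent multipliers, a standard device of robust control [11]. Treating the $M$-input and the $D$-input separately is an idea taken from [1]. We write $\jmath=\sqrt{-1}$.

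**Lemma 4.6.** *Let $x\in\mathbb C^n$.*

*(a) For all positive gains and all $\nu>0$,*
$$\operatorname{Re}x^HF(\jmath\nu)x\le k_1\Big(\mu+\frac{\chi}{2\nu}\Big)x^HDx.$$

*(b) If $\delta>0$, (C) holds, and $\epsilon$ is as in Theorem 4.2(b), then $\operatorname{Re}x^HF(s)x\le(1-\epsilon)x^HDx$ for $\operatorname{Re}s\ge0$.*

*Proof:* For a complex diagonal matrix $Z$, the Cauchy–Schwarz inequality in each area gives
$$|R^TZx|^2\le\sum_r\Big(\bar\alpha_r\sum_{i\in\mathcal V_r}\frac{|Z_i|^2}{D_i}\Big)\sum_{i\in\mathcal V_r}D_i|x_i|^2.\tag{11}$$
Let $s=\jmath\nu$. For $X\in\{sM,D\}$ put $y_X=-(h(s)I+K)^{-1}\Pi R^TXx$, so that $F(s)x=Ey_{sM}+Ey_D$.

Choose $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta\ge0$ and $\gamma:=\operatorname{Re}[\zeta(h(s)+\kappa)]>0$. Since $y_X\in\mathcal H$,
$$\operatorname{Re}\big[\zeta\langle y_X,R^TXx\rangle\big]=-\operatorname{Re}\big[\zeta\langle y_X,(h(s)I+K)y_X\rangle\big]\le-\gamma|y_X|^2.$$
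Also $\operatorname{Re}x^HEy_X=\operatorname{Re}\langle y_X,R^T\beta x\rangle$. Completing the square and using (11), we obtain
$$\begin{aligned}\operatorname{Re}x^HEy_X&\le|y_X|\,|R^T(\beta-\zeta X)x|-\gamma|y_X|^2\\ &\le\frac{x^HDx}{4\gamma}\max_r\bar\alpha_r\sum_{i\in\mathcal V_r}\frac{|\beta_i-\zeta X_i|^2}{D_i}.\end{aligned}\tag{12}$$

For $X=sM$ take $\zeta=1/(cs)$ with $c>0$. Then $\operatorname{Re}\zeta=0$ and $\gamma=1/(ck_1)$. Taking the infimum over $c$ in (12) gives
$$\operatorname{Re}x^HEy_{sM}\le k_1\mu\,x^HDx.\tag{13}$$

For $X=D$ take $\zeta=e^{-\jmath\psi}/c$, where $c$ attains $\chi$ in (6) and $0\le\psi\le\pi/2$. With $v=\nu/k_1$ we have $h(s)=-v^2/q+\jmath v$. Since $\bar\alpha_r\sum_{\mathcal V_r}\beta_i=1$, (12) becomes
$$\operatorname{Re}x^HEy_D\le\frac{\chi-\cos\psi}{2[(\kappa-v^2/q)\cos\psi+v\sin\psi]}\,x^HDx,\tag{14}$$
provided the denominator is positive. Taking $\psi=\pi/2$ and adding (13) proves (a).

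For (b), put $\delta'=\delta-\epsilon$ and $w=2\delta'v$. We claim that some $\psi\in(0,\pi/2]$ satisfies
$$\Big(1+2\delta'\kappa-\frac{w^2}{2\delta'q}\Big)\cos\psi+w\sin\psi\ge\chi.\tag{15}$$
If $w\ge\chi$, take $\psi=\pi/2$. Otherwise take $\sin\psi=w/\chi$. By (C) for $\delta'$ and by (8), the bracket in (15) is then at least $\chi\cos\psi$, which proves the claim.

Inequality (15) says that $\delta'$ times the denominator in (14) is at least $\chi-\cos\psi>0$. So the denominator is positive and the fraction is at most $\delta'$. Since $k_1\mu+\delta'=1-\epsilon$, this proves (b) for $s=\jmath\nu$ with $\nu>0$. Conjugation and continuity extend it to the imaginary axis. The matrix $F$ is stable and vanishes at infinity, so the maximum principle extends it to the right half-plane. $\square$

*Proof of Theorem 4.2:*

(i) *Part (a) under (C).* Suppose $s$ is an eigenvalue with $\operatorname{Re}s\ge0$. By Lemmas 4.5 and 4.6(b), $s\ne0$ and some $x\ne0$ satisfies
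$$\operatorname{Re}(s)\,x^HMx+x^HDx+\operatorname{Re}(1/s)\,x^HL_px=\operatorname{Re}x^HF(s)x\le(1-\epsilon)x^HDx.$$
This is impossible, so the linearization is Hurwitz.

(ii) *Part (a) under (G).* We first exclude an eigenvalue $s=\jmath\nu$ with $\nu>0$. A nonzero solution of (10) would satisfy $x^HDx=\operatorname{Re}x^HF(s)x$, so Lemma 4.6(a) forces $\nu\le\nu_1$. Put $g=(1+\tau^2\nu_1^2)^{1/2}$. Then $|sM_i+D_i|\le gD_i$.

Pairing the second equation of (10) with $y$ and taking imaginary parts gives $\nu|y|\le k_1|R^T(sM+D)x|$. With $c$ attaining $\chi$, (11) yields
$$\nu|x^HEy|\le\frac{k_1g}{2}\Big(c|R^T\beta x|^2+\frac{|R^T(sM+D)x|^2}{cg^2}\Big)\le k_1g\chi\,x^HDx.$$
Multiply the first equation of (10) by $x^H$ and take real parts. Since $\tau\nu_1\le g$ and $k_1\chi\le2\nu_1$,
$$x^HL_px\le(\tau\nu_1^2+k_1g\chi)\,x^HDx\le3\nu_1g\,x^HDx.\tag{16}$$

Write $x=\bar x\mathbf 1+x'$ with $\mathbf 1^TDx'=0$. Lemma 4.5 gives $\bar x\,\mathbf 1^T(sM+D)\mathbf 1=-s\mathbf 1^TMx'$. By Cauchy–Schwarz, $|\bar x|^2\,\mathbf 1^TD\mathbf 1\le\nu^2\tau^2x'^HDx'$. Therefore
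$$x^HDx\le g^2x'^HDx'\le\frac{g^2}{\sigma}x^HL_px.$$
With (16) this gives $\sigma\le3\nu_1g^3$, contrary to (G).

Thus there is no eigenvalue on the imaginary axis for any $k_3>0$. For large $k_3$, (C) holds and the linearization is Hurwitz by (i). The eigenvalues depend continuously on $k_3$, so it is Hurwitz for every $k_3>0$.

(iii) *Part (b).* Consider the maximal interval on which the solution exists with $\varphi\in\Phi$. By (4) and (5),
$$u-u^*=F\omega+Ey^{\rm f}.$$
Here $F\omega$ is the zero-state response of $F$. The signal $y^{\rm f}$ is the sum of the zero-input response of $\Pi y$ and of $\alpha_s\alpha_R^{-1}\mathbf 1y_s$.

In an orthonormal eigenbasis of $K$ on $\mathcal H$, each zero-input mode has the form $\dot a=ke$, $\dot e=-k_1k_2a-k_2e$ with $k\ge\kappa$. System (5) has the same form with $k=1$. Along such a mode,
$$\frac{d}{dt}\Big(\frac{e^2}{2k_2}+\frac{k_1a^2}{2k}\Big)=-e^2.$$
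Summing over the modes gives $\int_0^\infty|y^{\rm f}|^2dt\le Q(z^0)/2$. Also $(Ey^{\rm f})^TD^{-1}Ey^{\rm f}\le b|y^{\rm f}|^2$.

The power flow out of each passive node is constant, so (2) gives $\dot V=-\omega^TD\omega+\omega^T(u-u^*)$. Let $\mathcal I(T)=\int_0^T\omega^TD\omega\,dt$. Truncate $\omega$ to $[0,T]$. Causality, Parseval's identity and Lemma 4.6(b) give $\int_0^T\omega^T(F\omega)\,dt\le(1-\epsilon)\mathcal I(T)$. Hence
$$V(z(T))+\epsilon\,\mathcal I(T)\le V(z^0)+\sqrt{bQ(z^0)\,\mathcal I(T)/2}.\tag{17}$$
Since $V\ge0$ on $\Phi$, the integral $\mathcal I(T)$ is bounded. Completing the square in (17) shows that $V(z(T))$ is at most the left side of (9).

Each line term of $V$ is nonnegative, and it is at least $V_c$ when $|\varphi_{ij}|=\pi/2$. So $\varphi$ stays in a compact subset of $\Phi$, and the machine frequencies are bounded. The stable system for $(\Pi p,\Pi y)$ has a square-integrable input. Together with (5), this bounds $p$ and $y$, and hence the remaining frequencies.

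The solution therefore exists for all time and stays in a compact set, on which $\dot\omega$ and $\ddot\omega$ are bounded. Barbalat's lemma gives $\omega\to0$ and then $\dot\omega\to0$. It follows that $p,y\to0$. Every limit point of $\varphi$ now solves the equilibrium equations in $\Phi$, so $\varphi\to\varphi^*$ by Proposition 3.3. $\square$

General costs can be allocated by equal marginal cost, as in [2], [4]. Let $J_i$ be twice continuously differentiable with $J_i''>0$ on $[\underline u_i,\overline u_i]$. Let $\phi_i(\ell)$ minimize $J_i(u)-\ell u$ on this interval. Replace the last two equations of (3) by
$$\textstyle\sum_{i\in\mathcal V_r}\phi_i(\lambda_r)=k_2\xi_r,\qquad u_i=\phi_i(\lambda_r)\quad(i\in\mathcal V_r).$$

**Corollary 4.7.** *Suppose that $u_i^*=\phi_i(\ell^*)$ satisfies $\sum_iu_i^*=-P_s$, that $\ell^*\notin\{J_i'(\underline u_i),J_i'(\overline u_i)\}$ for every $i$, and that every area has an unsaturated node. Put $\beta_i=1/J_i''(u_i^*)$ at unsaturated nodes and $\beta_i=0$ at saturated nodes. If Assumptions 2.1, 3.1 and 4.1 hold for these $u^*$ and $\beta$, then the synchronous state with the optimal dispatch $u^*$ is locally exponentially stable.*

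*Proof:* The inputs $u^*$ are feasible and minimize the Lagrangian, so they are optimal. Near $\ell^*$ each $\phi_i$ is continuously differentiable, with $\phi_i'(\ell^*)=\beta_i$. By the inverse function theorem the closed loop is continuously differentiable near the equilibrium. Its linearization is the one shown to be Hurwitz above. $\square$

## V. Sharpness of the gain conditions

In this section $P=0$ and there are no passive nodes, so Assumption 2.1 holds with $\varphi^*=0$. We call a system *unstable* if its linearization has an eigenvalue with positive real part.

**Theorem 5.1.** *Fix the node parameters of a collection of areas, any positive gains with $k_1\mu>1$, and any $\Lambda>0$. Finitely many copies of this collection can be joined by a transmission network and a communication graph so that $\sigma>\Lambda$, $\lambda_{\min}>\Lambda$, and the closed loop is unstable.*

Copying changes none of $\mu,\chi,\tau,\rho$. So when $k_1\mu>1$, no lower bounds on $k_2$, $k_3$, $\lambda_{\min}$ and $\sigma$ in terms of these quantities can ensure stability.

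*Proof:* (i) *A direction of negative damping.* Write the maximum in the definition of $\mu$ as a maximum over probability vectors $\pi$ on the areas. The resulting function is continuous, convex in $c$, and linear on the compact simplex. By the minimax theorem [12], the infimum and the maximum can be exchanged.

For a maximizing $\pi$, put $\ell_r=\sqrt{\pi_r\bar\alpha_r}$, $a_1=D^{-1/2}\beta R\ell$ and $a_2=D^{-1/2}MR\ell$. With Euclidean norms,
$$\mu=\inf_{c>0}\frac{\|a_2-ca_1\|^2}{4c}=\tfrac12\big(\|a_1\|\|a_2\|-a_1^Ta_2\big).$$
Since $\mu>0$, the vector $e=a_1/\|a_1\|-a_2/\|a_2\|$ is defined and nonzero, and $(a_1^Te)(a_2^Te)=-\mu\|e\|^2$. Thus $x=D^{-1/2}e/\|e\|$ satisfies
$$(x^TDx)(\ell^T\alpha_R^{-1}\ell)+k_1(x^T\beta R\ell)(x^TMR\ell)<0,\tag{18}$$
because the left side equals $1-k_1\mu$.

(ii) *Copies.* There is a machine, since $\mu>0$. Choose $C>\max_i|x_i|$ and take $2N+2$ copies of the collection. Assign $(x,\ell)$ to $N$ copies and $(-x,-\ell)$ to another $N$. In the last two copies set all entries to zero, except for $x=C$ at one machine and $x=-C$ at its twin.

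Denote the enlarged vectors again by $x,\ell$. They satisfy $\mathbf 1^TMx=0$ and $\mathbf 1^T\alpha_R^{-1}\ell=0$. The left side of (18) becomes $4N^2(1-k_1\mu)+O(N)$, so (18) holds for large $N$. Fix such an $N$.

(iii) *Networks.* By Lemma A.1 there is a connected Laplacian $L^0$ with $\ker(L^0-\alpha_R^{-1})=\operatorname{span}(\ell)$. Apply the same lemma to the machines, with their inertias and their entries of $x$.

Join each $i\in\mathcal V_F$ to the two machines with values $\pm C$, by lines of weights $t(C\pm x_i)$. The weighted mean of these two values is $x_i$. Reduce the weight of the line between the two machines by $t\sum_{\mathcal V_F}(C^2-x_i^2)/(2C)$. For small $t>0$ all weights are positive, and eliminating $\mathcal V_F$ recovers the Laplacian on the machines. The resulting Laplacian $L_p^0$ therefore has $\ker(L_p^0-M)=\operatorname{span}(x)$.

(iv) *Resonance.* Set $L_p=\Omega^2L_p^0$ and $k_1k_2k_3L=\Omega^2L^0$. Both $\sigma$ and $\lambda_{\min}$ tend to infinity with $\Omega$. In (10), put $s=\jmath\Omega+w$ and use $\alpha_Ry$ as the second unknown. Multiply the two equations by $\Omega^{-2}$ and $k_1k_2\Omega^{-2}$. The coefficient matrix becomes
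$$T=\begin{pmatrix}L_p^0-M&0\\0&L^0-\alpha_R^{-1}\end{pmatrix}+\frac{\jmath}{\Omega}\begin{pmatrix}2wM+D&-\beta R\\k_1k_2R^TM&(2w+k_2)\alpha_R^{-1}\end{pmatrix}+O(\Omega^{-2}).$$
The first matrix is real symmetric, with kernel spanned by $(x,0)$ and $(0,\ell)$. Taking the Schur complement onto this kernel shows that $\Omega^2\det T$ converges, locally uniformly in $w$, to a nonzero multiple of
$$d(w)=(2w\,x^TMx+x^TDx)(2w+k_2)\,\ell^T\alpha_R^{-1}\ell+k_1k_2(x^T\beta R\ell)(x^TMR\ell).$$
By (18), $d(0)<0$. The leading coefficient is positive, so $d$ has a positive root. By Hurwitz's theorem on limits of analytic functions, $\det T$ has a zero with $\operatorname{Re}w>0$ for all large $\Omega$. Lemma 4.5 completes the proof. $\square$

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there is a $\rho_0$ with the following property. For all $\rho\ge\rho_0$ and all $k_1,k_2,k_3>0$, there is an unstable system with six nodes, three areas and heterogeneity $\rho$, for which equality holds in (7) and*
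$$k_1\mu<\varepsilon,\qquad 2\kappa>(1-\varepsilon)\,\Gamma(\chi,q).$$

**Remark 5.3.** By (8), $\Gamma(\chi,\delta q)\le\Gamma(\chi,q)/\delta$. Hence Theorem 4.2 gives stability whenever $k_1\mu<\varepsilon$ and $2\kappa\ge(1-\varepsilon)^{-2}\Gamma(\chi,q)$. The two bounds agree as $\varepsilon\to0$, uniformly in the gains. Neither branch of (8) can be improved by a constant factor.

*Proof of Theorem 5.2:* The construction is a classical impedance-matching ladder, with machines as capacitors and lines as inductors.

Choose $\psi_0\in(0,\pi/4)$ with $\cos^2\psi_0>1-\varepsilon/2$. Let $\psi$ be the point of $[\psi_0,\pi/2-\psi_0]$ nearest to the maximizer in (8) for $a=q$. Neither term in (8) is reduced by more than the factor $\cos^2\psi_0$, so
$$\chi\cos\psi+\frac{\chi^2\sin^2\psi}{2q}\ge(1-\varepsilon/2)\,\Gamma(\chi,q).\tag{19}$$
Here $\chi$ stands for the right side of (7). Put $N=\rho^{1/4}$. All limits below are for $N\to\infty$. They are uniform in $\psi\in[\psi_0,\pi/2-\psi_0]$, and hence in the gains.

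For a parameter $\nu>0$, define three nodes as follows.

| $i$ | $\nu M_i$ | $D_i$ | $\beta_i$ |
|---|---|---|---|
| 1 | $N-\tan\psi$ | $1$ | $1$ |
| 2 | $(N^3-N^2\sin\psi)\cos\psi$ | $N^{3/2}$ | $N^{3/2}$ |
| 3 | $0$ | $N^4$ | $1$ |

Nodes $4,5,6$ are copies of $1,2,3$. The areas are $\{1,3\}$, $\{4,6\}$ and $\{2,5\}$. The lines are
$$B_{12}=B_{45}=\nu N,\qquad B_{23}=B_{56}=\nu N^3\cos\psi,\qquad B_{25}=\nu/2.$$
For a second parameter $\kappa>0$, take $k_3L=\kappa\Pi\alpha_R^{-1}$. This is the Laplacian of a triangle, and $K=\kappa\Pi$.

The values of $\alpha_iD_i$ are $1$ and $\rho$. The first area contributes $\frac{1+\rho}{4}(\frac1c+\frac c\rho)$ to the definition of $\chi$, so equality holds in (7). With $c=N^{3/2}/\nu$ we have $0\le M_i\le c\beta_i$ and $\beta_i\le D_i$. Therefore
$$\mu\le N^{3/2}/(4\nu).\tag{20}$$

In (10), take $s=\nu w$, $y=(2,-2,0)^T$ and $x_{i+3}=-x_i$. The equation of the third area holds identically. The node equations, divided by $s$, reduce to
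$$Y(w)(x_1,x_2,x_3)^T=(1,0,1)^T,$$
where $Y(w)$ is the restriction of $sM+D+L_p/s$ to such vectors. It does not depend on $\nu$. The remaining equations reduce to
$$h(\nu w)+\kappa=G(w):=-\tfrac12\big[(1+w(N-\tan\psi))x_1+N^4x_3\big].\tag{21}$$

With $S=\operatorname{diag}(1,N,N^2)$, substitution gives
$$S^{-1}Y(\jmath)S^{-1}=\begin{pmatrix}1-\jmath\tan\psi&\jmath&0\\ \jmath&-\jmath\sin\psi\cos\psi&\jmath\cos\psi\\0&\jmath\cos\psi&1\end{pmatrix}+o(1).$$
The displayed matrix has determinant $2e^{-\jmath\psi}\cos\psi$, and the $(3,1)$ entry of its inverse is $-e^{\jmath\psi}/2$. Hence $Y(\jmath)$ is invertible, $x_1=O(1)$ and $N^2x_3=-e^{\jmath\psi}/2+o(1)$. It follows that
$$G(\jmath)=\tfrac{\chi}{2}\big(e^{\jmath\psi}+o(1)\big).$$

At $w=\jmath$, equation (21) is solved by the positive numbers
$$\nu=k_1\operatorname{Im}G(\jmath),\qquad \kappa=\operatorname{Re}G(\jmath)+\frac{(\operatorname{Im}G(\jmath))^2}{q}.$$
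For large $N$, (19) gives $2\kappa>(1-\varepsilon)\Gamma(\chi,q)$. By (20), $k_1\mu=O(N^{-1/2})$, which is less than $\varepsilon$.

At this solution, the derivatives of the left side of (21) with respect to $\nu$ and $\kappa$ are $-2\nu/(k_1k_2)+\jmath/k_1$ and $1$. They are linearly independent over $\mathbb R$. By the implicit function theorem, (21) has a nearby real solution $(\nu,\kappa)$ for every $w$ near $\jmath$. Choose $\operatorname{Re}w>0$, with $w$ so close to $\jmath$ that both strict inequalities persist. Then $s=\nu w$ is an eigenvalue with positive real part. $\square$

## VI. Case study

We first give a counterexample to [1, Theorem 4.2(b)] that can be checked by hand. Consider a ring of four nodes with $P=0$ and the following data.

- Nodes 1 and 3 are machines with $M_i=30$, $D_i=1$ and $\alpha_i=1$.
- Nodes 2 and 4 are frequency dependent, with $D_i=3$ and $\alpha_i=1/3$.
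- The lines are $B_{12}=B_{34}=3$ and $B_{23}=B_{41}=30$.
- The areas $\{1,2\}$ and $\{3,4\}$ share a communication link of weight 1.
- The gains are $k_1=k_3=1$ and $k_2=4$.

Here $\rho=1$ and $\lambda_{\min}=1/2$, so (1) reads $4>1$. With $x_3=-x_1$, $x_4=-x_2$ and $y=(4\ell,-4\ell)^T$, equations (10) become
$$\begin{pmatrix}30s^2+s+33&27&-s\\27&3s+33&-3s\\30s+1&3&s^2+4s+2\end{pmatrix}\begin{pmatrix}x_1\\x_2\\\ell\end{pmatrix}=0.$$
The determinant is $3f(s)$, where
$$f(s)=30s^5+451s^4+1548s^3+482s^2+624s+240.$$
Since $482^2<4\cdot451\cdot240$, we have $\operatorname{Re}f(\jmath\nu)=451\nu^4-482\nu^2+240>0$ for all real $\nu$. The argument of $f$ therefore increases by exactly $\pi$ along the imaginary axis. So $f$ has three roots in the open left half-plane and two in the open right half-plane.

The equilibrium is thus unstable. By the center-stable manifold theorem, the initial states that converge to it have measure zero, so it attracts no open set.

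The gap in [1] lies in the choice of the Lyapunov weights called $c_{mi}$ and $c_d$ there. Each weight must belong to one bounded interval for every node, and these intervals need not intersect.

For this example, (6) gives $\mu=15/4$ and $\chi=1$, so $k_1\mu>1$. If instead $k_1\le1/5$ and $k_2\ge4k_1$, then $\delta q\ge1$ and (C) holds for every $k_3>0$. The same areas are then stable on every transmission network satisfying Assumption 2.1.

A second example shows the benefit of averaging within areas. Let every area have $N$ nodes, with a common droop coefficient and $\beta_i=1,2,\dots,N$. Then $\rho=N$, while
$$\chi^2=\frac{2(2N+1)}{3(N+1)}<\frac43.$$
Take $k_2=4k_1$ and $k_1\mu\le1/2$. Condition (1) requires $\kappa>(N-2)/4$. Condition (C) holds for $\kappa\ge0.16$, whatever the value of $N$.

## VII. Conclusion

We replaced the gain condition of [1], which does not ensure stability, by explicit conditions that give local exponential stability of MLPIAC in lossless power systems. The inertias impose the limit $1/\mu$ on $k_1$. Below this limit, sufficiently strong consensus or sufficiently strong lines give stability. Above it, neither helps in the worst case over copies of the areas.

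The sharpness results concern worst cases, and an individual network may be stable outside Assumption 4.1. We have not shown that (C) is sharp for moderate heterogeneity or intermediate values of $k_1\mu$, and we make no sharpness claim for (G). The boundary case $k_1\mu=1$ and the effect of delays remain open.

## Appendix A. Preliminaries on Laplacian matrices

**Lemma A.1.** *Let $W$ be a positive diagonal matrix, and let $v\ne0$ be a real vector with $\mathbf 1^TWv=0$. There is a Laplacian $\mathcal L$ of a complete graph with positive weights such that $\ker(\mathcal L-W)=\operatorname{span}(v)$.*

*Proof:* For $t>0$ put
$$\mathcal L=(1+t)\Big(W-\frac{W\mathbf 1\mathbf 1^TW}{\mathbf 1^TW\mathbf 1}\Big)-t\,\frac{Wvv^TW}{v^TWv}.$$
This matrix is symmetric with zero row sums. For small $t$ its off-diagonal entries are negative. The matrix $W^{-1}\mathcal L$ has eigenvalue $0$ on $\mathbf 1$, eigenvalue $1$ on $v$, and eigenvalue $1+t$ on their $W$-orthogonal complement. $\square$
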